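# Iteration lower bounds for local semi-exact methods with space-dependent viscosity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-exact method of Bouchut and Maltese computes a Bingham flow with $H^1$ error $\varepsilon$ in $O(1/\varepsilon)$ Laplace type solves, using a scalar iterative viscosity. We ask whether a space-dependent viscosity can lower this exponent. The answer is negative, uniformly over two-dimensional domains, for *local* methods. These start from rest, have bounded iterates, and treat nearly alike all cells where the computed fields are still very small. They include the semi-exact, FISTA* and augmented Lagrangian methods, and Newton or Picard iterations on the usual regularized laws. For each small $\varepsilon$ we construct a perforated rectangle on which they need at least $c/(\varepsilon|\log\varepsilon|)$ solves, if their parameters and the inverse size of the uniform mesh are polynomially bounded in $1/\varepsilon$. For pipe flow in a fixed rectangle, with anisotropic meshes and loads depending on $\varepsilon$, we remove the logarithm. We also give an example with a large zero order coefficient $\alpha$ where FISTA* needs at least $\sqrt\alpha$ iterations up to a logarithm, while an averaged semi-exact iteration needs a bounded number. Planar flows with an incompressibility constraint are not treated.

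**2020 Mathematics Subject Classification.** 65K15, 65N30, 76A05, 90C60.

**Keywords.** Viscoplastic materials, semi-exact method, Newton method, lower complexity bound, perforated domain.

## 1. Introduction

With viscosity and yield stress scaled to one, the Bingham problem in a bounded open set $\Omega\subset\mathbb R^2$ is

$$\alpha u-\operatorname{div}\sigma=f,\quad \sigma\in\partial F(Du)\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega, \tag{1.1}$$

$$F(\gamma)=|\gamma|+\tfrac12|\gamma|^2. \tag{1.2}$$

Here $\alpha=0$ for a steady flow, and $\alpha$ is the inverse timestep for a transient one. We treat two cases together. In the *vector case*, which is the model problem of [3], $u$ takes values in $\mathbb R^2$ and $Du$ is its symmetric gradient. In the *pipe case*, $u$ is the scalar axial velocity and $Du=\nabla u$.

The augmented Lagrangian method [14], FISTA* [16] and the semi-exact method [3] solve one linear problem with constant viscosity per iteration. FISTA* has $H^1$ error $O(1/k)$ after $k$ iterations, and so has the semi-exact method with a linearly growing parameter. Newton methods use instead a viscosity tensor that varies from cell to cell. They can be much faster in practice [15], and local superlinear convergence is known for related discrete problems [2].

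Bouchut and Maltese connect the two families. Their linear analysis gives a contraction factor of at most $1/2$ when the parameter $r$ matches the viscosity of the material, and they observe that a nonlinear law would call for a coefficient $r(x)$ [3, Proposition 2.2, Remark 2.5]. Their linearized correction supplies such a coefficient, computed in each cell from the current strain and stress. This raises the question studied here: *can a rule of this kind guarantee a better rate than $1/k$?*

The classical lower bounds for first order methods [10, 11] and second order methods [1] do not settle it. They concern functions designed to disclose one coordinate per step, whereas a Laplace solve normally reaches every node at once. The closest finite element result known to us is that of Papadopoulos and Hintermüller [12], who show that the primal-dual active set method for obstacle problems releases nodes layer by layer. We know of no earlier lower bound for (1.1) that applies to a class of methods with variable coefficient solves.

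For the local methods of Definition 2.1 we show that the exponent cannot be improved uniformly in the domain, even with uniform meshes and a fixed bounded force (Theorem 3.1). The reason is that an array of small obstacles has a large capacity and a negligible perimeter. It therefore screens a viscous solve over a short distance, but does not stop a plug. A variable viscosity can release an obstacle by softening the cells around it. A local method does so only after it has felt a stress there, so the plug is discovered by a front of bounded speed (Theorem 2.3).

The same estimate separates FISTA* from a suitably tuned semi-exact method for large $\alpha$ (Theorem 3.5). A second construction gives the exact order $1/k$ in a fixed pipe with anisotropic meshes (Theorem 4.1). Throughout, $c$ and $C$ denote positive absolute constants.

## 2. Local semi-exact iterations

### 2.1. P1/P0 formulation

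Given a conforming triangulation, let $V_h\subset H^1_0(\Omega)$ be the space of P1 velocities and $\Sigma_h$ that of P0 stresses. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ product and norm. We recall that $|Dv|\le|\nabla v|$, and that $\|\nabla v\|^2\le2\|Dv\|^2$ on $H^1_0$.

The discrete solution $\widehat u$ minimizes over $V_h$

$$J(v)=\frac\alpha2\|v\|^2+\frac12\|Dv\|^2+\int_\Omega|Dv|-\langle f,v\rangle .$$

Any associated stress $\widehat\sigma\in\Sigma_h$ satisfies $|\widehat\sigma|\le1+|D\widehat u|$. By strong convexity,

$$J(v)-J(\widehat u)\ge\frac\alpha2\|v-\widehat u\|^2+\frac12\|Dv-D\widehat u\|^2. \tag{2.1}$$

The primal-dual gap dominates the left-hand side. Lower bounds on the error thus give lower bounds on the gap.

A *run of length $k$* consists of $k$ linear solves and an output $w_k\in V_h$. At step $j=0,\dots,k-1$ one chooses $\tau_j\in\Sigma_h$ and, in each cell, a symmetric positive definite operator $A_j$ acting on strains. Then $u_{j+1}\in V_h$ is defined by

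$$\alpha\langle u_{j+1},v\rangle+\langle A_jDu_{j+1}+\tau_j,Dv\rangle=\langle f,v\rangle\qquad\forall v\in V_h. \tag{2.2}$$

The stress $A_jDu_{j+1}+\tau_j$ thus satisfies the discrete momentum equation exactly.

Let $\Pi$ be the pointwise projection on the unit ball. For the law (1.2) and $\eta_c=1$, the method of [3], with parameters $r_j\ge\overline\eta\ge0$ and $r_j>0$, takes this stress to be

$$\sigma_{j+1}=p_{j+1}+Du_{j+1}+(r_j-\overline\eta)(Du_{j+1}-Du_j),\qquad p_{j+1}=\Pi\big(\sigma_j+(r_j-1)Du_j\big). \tag{2.3}$$

All methods are started from zero. For $\overline\eta=1$ and $r_j=j+1$, it is proved in [3, (2.45)–(2.46) and Appendix A] that $\|\sigma_k-\widehat\sigma\|^2+k^2\|Du_k-D\widehat u\|^2$ is nonincreasing. Hence, on every domain and mesh,

$$\|Du_k-D\widehat u\|\le\|\widehat\sigma\|/k. \tag{2.4}$$

### 2.2. Locality

For a cell $K$ we set $|v|_K=\max_K|v|+|Dv_{|K}|$. In the next definition, $m_j(K)$ stands for the size of everything the method stores in $K$ after $j$ solves.

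**Definition 2.1.** Let $M\ge2$ and $1\le\Lambda\le M$. A run is *$(M,\Lambda)$-local* if there are numbers $a_j\ge1/M$ and $m_j(K)\ge0$, with $m_0=0$, such that:

(i) for $j<k$, in every cell with $m_j(K)\le1/M$, called a *quiet* cell,

$$a_j\,\mathrm{Id}\le A_j\le\Lambda a_j\,\mathrm{Id},\qquad|\tau_j|\le Mm_j(K),\qquad m_{j+1}(K)\le M\big(m_j(K)+|u_{j+1}|_K\big); \tag{2.5}$$

(ii) $\|u_j\|\le M$ for $1\le j\le k$;

(iii) $|w_k|\le m_k(K)$ in every cell $K$.

**Remark 2.2.** Outside the quiet cells, $A_j$ and $\tau_j$ are restricted only by (ii). The viscosity may have any contrast and anisotropy there, and may even be chosen with knowledge of $\widehat u$. Scalar parameters may depend on global information, as in adaptive rules, line searches and continuation. An $(M,\Lambda)$-local run remains local when $M$ is increased.

Appendix A shows that the usual methods are local with $\Lambda\le2$, and with $M$ controlled by their parameters. For the algorithms SELC and SEARLC of [3], condition (ii) remains a hypothesis. Viscosities designed in advance from the geometry, and warm starts, are not covered.

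### 2.3. Finite speed of propagation

Let $Q=(-1,1)\times(0,4)$, and let $h\le1/16$ be a power of two. Here and in Section 3, $\Omega\subset Q$ is the interior of a union of closed squares of the grid $h\mathbb Z^2$. The mesh is obtained by cutting these squares along parallel diagonals.

Let $\lambda_{min}$ be the best constant in $\|Dv\|^2\ge\lambda_{min}\|v\|^2$ on $V_h$. The Poincaré inequality in $x_1$ gives $\lambda_{min}\ge\pi^2/8>1$. To a local run we associate its *screening length*

$$\ell=h+\Big(\frac{\Lambda}{\lambda_{min}+\alpha/a}\Big)^{1/2},\qquad a=\max_{j<k}a_j. \tag{2.6}$$

**Theorem 2.3** (Finite speed of propagation)**.** *There is an absolute constant $c_0>0$ with the following property. Assume that $f=0$ for $|x_1|<1/2$. If an $(M,\Lambda)$-local run satisfies $k\ell\log(M/h)\le c_0$, then $|w_k|\le1/M$ for $|x_1|\le1/4$.*

The proof uses a matrix form of the Combes–Thomas argument [6]; see also [7].

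**Lemma 2.4.** *Let $B$ be a symmetric matrix with spectrum in $[\beta_-,\beta_+]$, where $\beta_->0$. Suppose that each index $z$ carries an integer $d(z)$, and that $B_{zz'}=0$ when $|d(z)-d(z')|>1$. Let $W=\operatorname{diag}(e^{t(d(z)-b)})$, with $b\in\mathbb R$ and $t^2\le\beta_-/\beta_+$. Then $|WY|\le2|WBY|/\beta_-$ for every vector $Y$.*

*Proof.* Write $B=B_0+B_1+B_1^t$, where $B_0$ and $B_1$ collect the entries with $d(z)-d(z')=0$ and $1$ respectively. The symmetric part of $WBW^{-1}$ is

$$B+(\cosh t-1)(B_1+B_1^t).$$

With $P=\operatorname{diag}((-1)^{d(z)})$ we have $B_1+B_1^t=(B-PBP)/2\ge-\beta_+/2$. Since $\cosh t-1\le t^2$ for $|t|\le1$, the symmetric part is at least $\beta_-/2$. Therefore $\frac{\beta_-}2|WY|^2\le WY\cdot WBY$, which gives the claim. ∎

*Proof of Theorem 2.3.* The depth of a node $z$ is the integer $d(z)=(1/2-|z_1|)/h$. The depth $d(K)$ of a cell is the least depth of its vertices. We shall find $t\in(0,1]$ and an integer $q\ge1$ such that, for $0\le j\le k$,

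$$m_j(K)\le M^{-1}e^{-t(d(K)-jq)}\qquad\text{whenever }d(K)\ge jq. \tag{2.7}$$

This holds for $j=0$. Assume it for some $j<k$, and set $b=jq$. The cells of depth at least $b$ are then quiet and carry no force.

Let $I$ be the set of interior nodes of depth greater than $b$. Their basis functions $\phi_z$, one for each velocity component, are supported in these cells. Let $B$ be the matrix, in this basis, of the form

$$\mathcal B(y,v)=\alpha\langle y,v\rangle+\langle A_jDy,Dv\rangle .$$

A function $y\in V_h$ with nodal vector $Y$ satisfies $ch^2|Y|^2\le\|y\|^2\le Ch^2|Y|^2$ and $\|Dy\|^2\le C|Y|^2$. By (2.5), the spectrum of $B$ lies between

$$\beta_-=ch^2(\alpha+a_j\lambda_{min})\qquad\text{and}\qquad\beta_+=C(\alpha h^2+\Lambda a_j).$$

In particular

$$\beta_+/\beta_-\le C\ell^2h^{-2}\le CMh^{-2},\qquad1/\beta_-\le CMh^{-2}. \tag{2.8}$$

Lemma 2.4 thus applies with $t=ch/\ell\le1$, a value independent of $j$.

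Write $u_{j+1}=y+y'$, where $y$ carries the nodal values on $I$. Equation (2.2) gives

$$(BY)_z=-\langle\tau_j,D\phi_z\rangle-\mathcal B(y',\phi_z).$$

By (2.5) and (2.7), the first term is at most $Che^{-t(d(z)-b)}$ in absolute value. The second vanishes unless $d(z)=b+1$. In that case it is at most $C\beta_+\max|u_{j+1}|\le C\beta_+M/h$, by (ii). There are at most $Ch^{-2}$ nodes, so

$$|WBY|\le C(1+\beta_+Mh^{-2}).$$

Lemma 2.4 and (2.8) yield $|WY|\le CM^2h^{-4}$.

If $d(K)\ge b+1$, every vertex of $K$ belongs to $I$ or to $\partial\Omega$. Hence $|u_{j+1}|_K\le CM^2h^{-5}e^{-t(d(K)-b)}$. The last inequality of (2.5) then gives

$$m_{j+1}(K)\le C_1M^3h^{-5}e^{-t(d(K)-b)},$$

with an absolute constant $C_1\ge1$. This implies (2.7) at step $j+1$ for $q=\lceil t^{-1}\log(C_1M^4h^{-5})\rceil$, and completes the induction.

Finally $qh\le C\ell\log(M/h)$, so $kqh\le1/4$ if $c_0$ is small enough. The cells contained in $|x_1|\le1/4$ then have depth at least $kq$. We conclude by (2.7) and (iii). ∎

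## 3. Lower bounds on uniform meshes

### 3.1. Flow through small obstacles

Let $\mathbf e=(1,0)$ in the vector case and $\mathbf e=1$ in the pipe case. In this section the force is

$$f=4\mathbf e\quad\text{for }|x_1|>1/2,\qquad f=0\quad\text{otherwise}. \tag{3.1}$$

Let $n$ be a power of two, not smaller than an absolute constant $n_0$. Divide $Q$ into $8n^2$ square tiles of side $1/n$, and let $s(x)$ be the distance in maximum norm from $x$ to the nearest tile centre. We consider two geometries, each with a number $\mu$:

- the perforated rectangle $\Omega_n=\{x\in Q;\ s(x)>n^{-4}\}$, with $\mu=\mu_n=n^2/\log n$ and any dyadic $h\le n^{-4}$;
- the plain rectangle $Q$, with $\mu=1$ and any dyadic $h\le1/16$.

In both cases $1\le\mu\le1/h$.

**Theorem 3.1** (Optimality of the exponent)**.** *For every sufficiently small $\varepsilon>0$ there is an $n$, with $n^{-4}\ge\varepsilon^5$, such that the following holds on $\Omega_n$, for $\alpha=0$, the force (3.1) and every dyadic $h\le n^{-4}$, in the vector case and in the pipe case.*

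(i) *Every $(M,\Lambda)$-local run such that $\|Dw_k-D\widehat u\|\le\varepsilon$ has length*

$$k\ge\frac{c}{\sqrt\Lambda\;\varepsilon\,\log(M/h)}. \tag{3.2}$$

*This applies in particular if the primal-dual gap of the output is at most $\varepsilon^2/2$.*

(ii) *The iteration (2.3) with $\overline\eta=1$ and $r_j=j+1$ satisfies $\|Du_k-D\widehat u\|\le\varepsilon$ for all $k\ge C/\varepsilon$.*

The geometry enters through the next lemma, proved in Appendix B.

**Lemma 3.2.** *In both geometries $\lambda_{min}\ge\mu/3$. Moreover there is a scalar P1 function $\psi$, vanishing on $\partial\Omega$, such that*

$$0\le\psi\le1,\qquad\langle f,\psi\mathbf e\rangle-\int_\Omega|\nabla\psi|\ge1,\qquad\|\nabla\psi\|^2\le C\mu. \tag{3.3}$$

The middle inequality says that the force exceeds the limit load. We now show, with an admissible stress as in classical limit analysis [9], that the loaded strips cannot move without dragging the centre along. Define

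$$g=4\mathbf e\quad\text{for }|x_1|<1/4,\qquad g=0\quad\text{otherwise}.$$

**Lemma 3.3.** *Let $\alpha\ge0$ and $\omega=\alpha+\mu$. There is an absolute constant $c_1>0$ such that, in both geometries,*

$$\langle g,\widehat u\rangle\ge c_1/\omega,\qquad\|\widehat u\|\le24/\omega,\qquad\|\widehat\sigma\|\le C. \tag{3.4}$$

*Proof.* Define $\theta(x_1)$ by $\theta(-1)=1$ and $-\theta'\mathbf e=f-g$. This function goes from $1$ to $-1$ across each loaded strip, and from $-1$ to $1$ across the central strip. Hence $|\theta|\le1$. Extending $v\in V_h$ by zero to $Q$, we get

$$\langle f-g,v\rangle=\int_Q\theta\,\partial_1(v\cdot\mathbf e)\le\int_\Omega|Dv|.$$

It follows that $J(v)\ge-\langle g,v\rangle$.

On the other hand, (3.3) gives $J(U\psi\mathbf e)\le-U+C\omega U^2$ for all $U>0$. Minimizing in $U$ yields $J(\widehat u)\le-c_1/\omega$. This proves the first estimate.

Testing the discrete equation with $\widehat u$ and using $\|f\|\le8$, we obtain

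$$\frac\omega3\|\widehat u\|^2\le\alpha\|\widehat u\|^2+\|D\widehat u\|^2\le8\|\widehat u\|.$$

This gives the second estimate, and also $\|D\widehat u\|^2\le192$, which implies the third. ∎

**Proposition 3.4** (Stagnation)**.** *There is an absolute constant $c_*\in(0,1)$ such that, in both geometries and for all $\alpha\ge0$, every $(M,\Lambda)$-local run with*

$$k\,\ell\,\log\frac{M+\alpha}h\le c_* \tag{3.5}$$

*satisfies $\|w_k-\widehat u\|\ge c_*/\omega$ and $\|w_k-\widehat u\|\ge c_*\|\widehat u\|$.*

*Proof.* The run is also $(M',\Lambda)$-local for $M'=\max(M,16\omega/c_1)$. Since $\mu\le1/h$, we have $\log(M'/h)\le C\log((M+\alpha)/h)$. For $c_*$ small enough, Theorem 2.3 gives $|w_k|\le1/M'$ on the support of $g$. As $\int|g|\le8$, Lemma 3.3 yields

$$\langle g,\widehat u-w_k\rangle\ge\frac{c_1}\omega-\frac8{M'}\ge\frac{c_1}{2\omega}.$$

Both claims follow from $\|g\|\le4\sqrt2$ and (3.4), after decreasing $c_*$. ∎

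*Proof of Theorem 3.1.* Take the largest power of two $n$ such that $\mu_n\le c_*^2/(4\varepsilon^2)$. For small $\varepsilon$ we have $n\ge n_0$. Since $\mu_{2n}\le4\mu_n$, we also have $\mu_n\ge c_*^2/(16\varepsilon^2)$. The inequality $\log n\le n^{2/5}$ gives $n^4\le\mu_n^{5/2}\le\varepsilon^{-5}$.

By Lemma 3.2 and $h\le\mu_n^{-1/2}$, the screening length satisfies

$$\ell\le3\sqrt{\Lambda/\mu_n}\le C\sqrt\Lambda\,\varepsilon .$$

If (3.5) held, Proposition 3.4 would give

$$\|Dw_k-D\widehat u\|\ge\sqrt{\mu_n/3}\;\frac{c_*}{\mu_n}>\varepsilon .$$

Thus (3.5) fails, which proves (3.2). The statement on the gap follows from (2.1). Part (ii) follows from (2.4) and (3.4). ∎

The obstruction is not a matter of high accuracy: while (3.5) holds, the *relative* $L^2$ error stays above an absolute constant. The proofs of Lemma 3.3 and Proposition 3.4 also apply unchanged when $\widehat u$ is replaced by the solution of the continuous problem.

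### 3.2. Large zero order term

Without obstacles, screening comes from $\alpha$ alone, and a large iterative viscosity removes it. Bouchut and Maltese attribute the behaviour of their tests at large $\alpha$ to the size of this viscosity. The next theorem makes that observation quantitative. As in [3], $\lambda_{max}$ is a constant such that $\|Dv\|^2\le\lambda_{max}\|v\|^2$ on $V_h$.

**Theorem 3.5** (Cost of one timestep)**.** *Take $\Omega=Q$, the force (3.1), $\alpha\ge256$ and a dyadic $h\le\alpha^{-1/2}$.*

(i) *If an $(M,\Lambda)$-local run satisfies $\|w_k-\widehat u\|<c_*\|\widehat u\|$, then*

$$k\sqrt{\Lambda\max(1,a)}\ \ge\ \frac{c\sqrt\alpha}{\log(M/h)}.$$

(ii) *To reach this accuracy, FISTA\* needs at least $c\sqrt\alpha/|\log h|$ iterations. The iteration (2.3) with*

$$r_0=\overline\eta=1+\alpha/\lambda_{max},\qquad\overline\eta\le r_{j+1}\le r_j+\overline\eta,$$

*needs at least $c\,(\alpha/|\log h|^2)^{1/3}$ iterations. This covers the algorithm SEAR of [3] with its default initial parameter.*

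(iii) *For every $\delta>0$ there are $k_0$ and $\alpha_0$, depending only on $\delta$, with the following property. If $\alpha\ge\alpha_0$ and $k\ge k_0$, the mean $\overline u_k$ of the iterates $u_1,\dots,u_k$ of (2.3), with $\overline\eta=0$ and $r_j=\alpha$, satisfies $\|\overline u_k-\widehat u\|\le\delta\|\widehat u\|$.*

*Proof.* Here $\ell\le2(\Lambda\max(1,a)/\alpha)^{1/2}$ and $\log((M+\alpha)/h)\le3\log(M/h)$. Part (i) thus follows from Proposition 3.4.

For (ii) we use Appendix A. FISTA* has $a=\Lambda=1$ and $M\le C$. For the second method, testing with a hat function gives $\lambda_{max}\ge c/h^2\ge c\alpha$, so $\overline\eta\le C$. Hence $\Lambda=1$, $a\le Ck$ and $M\le Ck$. The claim is trivial if $k>\alpha$. Otherwise $\log(M/h)\le C|\log h|$, and (i) gives $k^{3/2}\ge c\sqrt\alpha/|\log h|$.

Part (iii) is proved in Appendix C by the comparison argument of Jacobs, Léger, Li and Osher [8]. ∎

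## 4. A bound without logarithm in a fixed pipe

The estimate (2.4) holds on all conforming meshes. In this generality it is optimal up to a constant, for a class of methods defined without any size condition.

We call a cell *untouched* at step $j$ if $u_1,\dots,u_j$ vanish on it. Borrowing a term from [4], we call a run *zero-respecting* if:

- at each step $j$ there is an $a_j>0$ such that $A_j=a_j\,\mathrm{Id}$ and $\tau_j=0$ on the untouched cells;
- $w_k$ vanishes on the cells that are untouched at step $k$.

All methods of Appendix A are zero-respecting, whatever their parameters. This includes SELC and SEARLC.

**Theorem 4.1** (Exact worst-case order)**.** *Consider the pipe case with $\alpha=0$ and $\Omega=(0,1)\times(0,4)$. For each $k\ge1$ there are an anisotropic conforming mesh and a piecewise constant force such that $\|\widehat\sigma\|\le C$, and such that every zero-respecting run of length $k$ satisfies*

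$$\|\nabla w_k-\nabla\widehat u\|\ge c/k,\qquad J(w_k)-J(\widehat u)\ge c/k^2.$$

*Proof.* The mesh will realize a chain of Nesterov's type [10] for the solves (2.2). Let $n=4k$, and define $\delta\in(0,1/2)$ and $b=4-\delta$ by $b\delta=1/(4n^2)$. The nodes are

$$P_i=\big(\tfrac in,b\big)\quad(0\le i\le n),\qquad S_i=\big(\tfrac{2i-1}{2n},0\big),\quad T_i=\big(\tfrac{2i-1}{2n},4\big)\quad(1\le i\le n),$$

together with the lower corners $S_0,S_{n+1}$ and the upper corners $T_0,T_{n+1}$. The cells are $P_{i-1}P_iS_i$ and $P_{i-1}P_iT_i$ for $1\le i\le n$, and $P_iS_iS_{i+1}$ and $P_iT_iT_{i+1}$ for $0\le i\le n$.

The interior nodes are $P_1,\dots,P_{n-1}$. We write $\phi_i$ for their hat functions and $v^i=v(P_i)$. Take $f=6n$ on $P_1S_1S_2$ and $P_{n-1}S_{n-1}S_n$, and $f=0$ elsewhere. Then

$$\langle f,v\rangle=b\,(v^1+v^{n-1}).$$

*The iterates.* On a cell with base $P_{i-1}P_i$ and height $\beta\in\{b,\delta\}$,

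$$\int\nabla\phi_{i-1}\cdot\nabla\phi_i=-\frac{n\beta}2+\frac1{8n\beta}.$$

This equals $n(\delta-b)/2$ for $\beta=b$, and $n(b-\delta)/2$ for $\beta=\delta$. The two contributions cancel, so the discrete Laplacian is diagonal.

We claim that $u_j^i=0$ for $j<i<n-j$. Suppose that this holds for the iterates up to $u_j$, which is no assumption if $j=0$. Let $j+1<i<n-j-1$. All cells around $P_i$ are untouched and carry no force. Testing (2.2) with $\phi_i$ gives $a_j\|\nabla\phi_i\|^2u_{j+1}^i=0$, and the claim follows. Consequently $w_k=0$ on the $2k-1$ cells $P_iT_iT_{i+1}$ with $k<i<n-k$.

*The solution.* Let $v\in V_h$ and $1\le i\le n-1$. Integrating $|\partial_1v|$ over the cells $P_{l-1}P_lS_l$ gives

$$\int_\Omega|\nabla v|\ge\frac b2\sum_{l=1}^n|v^l-v^{l-1}|\ge b\,(v^1+v^{n-1}-v^i).$$

Therefore

$$J(v)\ge\tfrac12\|\nabla v\|^2-b\,v^i. \tag{4.1}$$

Let $\psi=\sum_i\phi_i$. Its derivative $\partial_1\psi$ is supported in the four cells with base $P_0P_1$ or $P_{n-1}P_n$, and $\int|\partial_1\psi|=4$, $\|\partial_1\psi\|^2=4n$. Moreover $|\partial_2\psi|\le1/b$ for $x_2<b$, and $|\partial_2\psi|\le1/\delta$ for $x_2>b$. Hence

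$$\langle f,\psi\rangle-\int_\Omega|\nabla\psi|\ge2b-6\ge1,\qquad\|\nabla\psi\|^2\le Cn^2 .$$

Minimizing $J(U\psi)$ over $U>0$ gives $J(\widehat u)\le-c/n^2$. By (4.1), $\widehat u^{\,i}\ge c/n^2$ at every interior node.

Now observe that

$$\int_{P_iT_iT_{i+1}}|\nabla\widehat u|^2=2nb\,(\widehat u^{\,i})^2\ge c/n^3. \tag{4.2}$$

Summing over the $2k-1$ cells where $w_k$ vanishes proves the first bound, and (2.1) gives the second. Finally, (4.1) and the equality in (4.2) give $\frac12\|\nabla\widehat u\|^2\le b\,\widehat u^{\,i}\le C\|\nabla\widehat u\|$. Thus $\|\widehat\sigma\|\le C$. ∎

## 5. Conclusion

For the Bingham law, a scalar parameter already gives the best exponent that a local method can guarantee uniformly over domains. A viscosity tensor built from the computed fields does not change this exponent, because it adapts to an obstacle only after the iteration has reached it. When the screening is caused by the zero order term instead, a large scalar parameter removes it in our example.

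The domain in Theorem 3.1 depends on the accuracy, and the meshes in Theorem 4.1 are not shape-regular. Our results therefore do not exclude faster rates on a fixed domain with regular meshes, such as those observed in [3]. We have not shown that the logarithm in (3.2) is necessary, nor that the exponent $1/3$ in Theorem 3.5 is attained. The proof of Theorem 2.3 does not cover a planar incompressibility constraint, since the pressure acts at long range.

## Appendix A. Locality of the usual algorithms

Let $\Omega\subset Q$ and $\|f\|\le8$. If $A_j\ge\beta\,\mathrm{Id}$ everywhere, testing (2.2) with $u_{j+1}$ gives

$$\|u_{j+1}\|\le\|Du_{j+1}\|\le(8+\|\tau_j\|)/\beta. \tag{A.1}$$

We use that $|\Pi s|\le\min(1,|s|)$. In the first four cases below, $w_k=u_k$ and $\Lambda=1$.

**Semi-exact method.** In (2.3) we have $A_j=a_j\mathrm{Id}$ with $a_j=1+r_j-\overline\eta$, and $\tau_j=p_{j+1}-(a_j-1)Du_j$. Take $m_j=|\sigma_j|+|u_j|_K$. Conditions (i) and (iii) hold with $M=C(1+\max_jr_j)$. By (A.1),

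$$a_j\|Du_{j+1}\|\le11+(a_j-1)\|Du_j\|.$$

So $\|Du_j\|\le11$ for all $j$, and (ii) holds.

**Linearized correction.** Each correction of [3, Section 3] counts as one solve. Its operator $A_j$ is the cutoff Hessian [3, (3.5)], and $\tau_j=p_{j+1}+Du_j-A_jDu_j$. One has $A_j=r\,\mathrm{Id}$ wherever $|\sigma_j+(r-1)Du_j|\le1$. Conditions (i) and (iii) thus hold as above. Condition (ii) holds if $M$ is also taken to bound the iterates.

**FISTA\*.** In the form of [3, Appendix D] with step $1$, we have $A_j=\mathrm{Id}$, $\sigma_{j+1}=Du_{j+1}+\tau_j$ and

$$\tau_j=\Pi\big(\sigma_j+\theta_j(\sigma_j-\sigma_{j-1})\big),\qquad0\le\theta_j\le1 .$$

Take $m_j=|\sigma_j|+|\sigma_{j-1}|+|u_j|_K$. By (A.1), the run is local with $M=C$.

**Augmented Lagrangian.** With $y_j=\sigma_j+rDu_j$, the formulas of [3, Appendix D] read

$$A_j=r\,\mathrm{Id},\qquad\tau_j=2(\mathrm{Id}+r\partial F^*)^{-1}y_j-y_j,\qquad y_{j+1}=\tfrac12(y_j+\tau_j)+rDu_{j+1}.$$

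Thus $|\tau_j|\le|y_j|$, and we take $m_j=|y_j|+|u_j|_K$. The Douglas–Rachford map $y_j\mapsto y_{j+1}$ is nonexpansive and fixes $\widehat\sigma+rD\widehat u$. Hence $\|y_j\|\le C(1+r)$, and the run is local with $M=C(r+1/r)$.

**Regularized Newton and Picard methods.** Let

$$F_\epsilon(\gamma)=\tfrac12|\gamma|^2+\epsilon\,\varphi(|\gamma|/\epsilon),$$

where $\varphi'$ is concave, nondecreasing, bounded by $1$ and $C^1$ near $0$, with $\varphi'(0)=0<\varphi''(0)$. The choices

$$\varphi'(s)=\frac s{\sqrt{1+s^2}},\qquad\min(s,1),\qquad1-e^{-s},\qquad\frac s{1+\sqrt{1+s^2}}$$

give the Bercovier–Engelman, Huber and Papanastasiou laws, and the logarithmic barrier after elimination of its epigraph variable.

For arbitrary $\epsilon_j>0$ and $t_j\in[0,1]$, the damped Newton method is

$$A_j=F_{\epsilon_j}''(Dw_j),\qquad\tau_j=F_{\epsilon_j}'(Dw_j)-A_jDw_j,\qquad w_{j+1}=w_j+t_j(u_{j+1}-w_j),$$

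with a one-sided value of $\varphi''$ at a kink. Put $s=|Dw_j|/\epsilon_j$. Then

$$|\tau_j|=\varphi'(s)-s\varphi''(s)\le\min\big(1,\varphi''(0)s\big).$$

The eigenvalues of $A_j$ are $1+\varphi''(s)/\epsilon_j$ and $1+\varphi'(s)/(s\epsilon_j)$. For small $s$ they lie in $[a_j,2a_j]$, where $2a_j=1+\varphi''(0)/\epsilon_j$. With $m_j=|w_j|_K$ and (A.1), the run is local with $\Lambda=2$ and $M=C_\varphi(1+\max_j1/\epsilon_j)$. The same holds for the Picard method, in which $\tau_j=0$ and $A_j$ is the second eigenvalue times $\mathrm{Id}$.

## Appendix B. Proof of Lemma 3.2

On $Q$ we already know that $\lambda_{min}\ge1$. On $\Omega_n$, use polar coordinates $(\rho,\vartheta)$ about the centre of a tile. A function $v\in H^1_0(\Omega_n)$ vanishes for $\rho\le n^{-4}$, and each ray leaves the tile at some $R(\vartheta)\le1/n$. The Cauchy–Schwarz inequality gives

$$|v(\rho,\vartheta)|^2\le3\log n\int_0^{R(\vartheta)}|\nabla v|^2\rho'\,d\rho' .$$

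Integrating over the tile and summing, we find $\|v\|^2\le\frac3{2\mu_n}\|\nabla v\|^2\le\frac3{\mu_n}\|Dv\|^2$. This is the classical "crushed ice" estimate [13].

Let $I_h$ denote nodal interpolation. On each cell, $|\nabla I_h\xi|$ is at most $\sqrt2$ times the Lipschitz constant of $\xi$ on that cell. Let $\chi=\min(1,16\operatorname{dist}(\cdot,\partial Q))$. It equals its interpolant outside the four corner squares of side $1/16$. Hence

$$\int_Q|\nabla I_h\chi|\le12-\frac8{16}+\frac{4\sqrt2}{16}<12,\qquad\int_Qf\cdot\mathbf e\,I_h\chi\ge4\cdot\frac78\cdot\frac{31}8>13.5 .$$

Also $\|\nabla I_h\chi\|\le C$. On $Q$ we can therefore take $\psi=I_h\chi$.

On $\Omega_n$, let $\zeta=\log(n^4s)/\log n$ in the rings $n^{-4}\le s\le n^{-3}$, and $\zeta=1$ for $s\ge n^{-3}$. Take $\psi=I_h(\chi\zeta)$, which equals $I_h\chi$ where $s\ge n^{-3}$.

Since $h\le n^{-4}$, the function $s$ varies by a factor of at most $2$ on each cell of a ring. Hence $|\nabla\psi|\le C+C/(s\log n)$ in the rings. On each of the $8n^2$ rings,

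$$\int s^{-1}\le8n^{-3},\qquad\int s^{-2}=8\log n .$$

The rings and holes have total area $32n^{-4}$. They thus add $O(1/n)$ to $\int|\nabla\psi|$ and $O(\mu_n)$ to $\|\nabla\psi\|^2$, and they remove $O(n^{-4})$ from $\langle f,\psi\mathbf e\rangle$. This proves (3.3) for $n\ge n_0$. ∎

## Appendix C. The semi-exact method with $r=\alpha$

We prove Theorem 3.5 (iii). The first step is an averaged estimate of Chambolle–Pock type [5, 8]. In (2.3), take $\overline\eta=0$ and $r_j=r$. Set

$$s_j=\sigma_j-Du_j,\qquad z_j=s_j-rDu_j,\qquad\Phi(v)=J(v)-\int_Q|Dv|.$$

Then $p_{j+1}=\Pi(s_j+rDu_j)$, $z_{j+1}=p_{j+1}-rDu_j$, $z_{j+1}-z_j=p_{j+1}-s_j$ and $z_1=0$.

Fix $v\in V_h$ and $p\in\Sigma_h$ with $|p|\le1$, and let $z=p-rDv$. For $j\ge1$, the momentum equation and the convexity of $\Phi$ give

$$\Phi(u_j)-\Phi(v)\le-\langle s_j,Du_j-Dv\rangle .$$

The projection gives $r\langle Du_j,p-p_{j+1}\rangle\le\langle p_{j+1}-s_j,p-p_{j+1}\rangle$. Since $J(v)\ge\Phi(v)+\langle p_{j+1},Dv\rangle$, we obtain

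$$\begin{aligned}\Phi(u_j)+\langle p,Du_j\rangle-J(v)&\le\langle p_{j+1}-s_j,Du_j-Dv\rangle+\langle Du_j,p-p_{j+1}\rangle\\&\le\frac1r\langle z_{j+1}-z_j,z-z_{j+1}\rangle\\&\le\frac1{2r}\big(\|z_j-z\|^2-\|z_{j+1}-z\|^2\big).\end{aligned}$$

We average over $j=1,\dots,k$, use convexity, and maximize over $p$. As $|Q|=8$,

$$J(\overline u_k)\le J(v)+\frac{8+r^2\|Dv\|^2}{rk}. \tag{C.1}$$

The functional $J_\infty(V)=\frac12\|V\|^2+\int_Q|DV|-\langle f,V\rangle$ is continuous and bounded below on $H^1_0(Q)$. The dyadic spaces $V_h$ are nested, and their union is dense. Given $\delta'>0$, choose $h_0$ and $V\in V_{h_0}$ such that $J_\infty(V)\le\inf J_\infty+\delta'$.

For $\alpha\ge h_0^{-2}$ we have $V\in V_h$. Apply (C.1) with $r=\alpha$ and $v=V/\alpha$. Since $\alpha J(\widehat u)\ge J_\infty(\alpha\widehat u)\ge\inf J_\infty$, inequality (2.1) gives

$$\frac{\alpha^2}2\|\overline u_k-\widehat u\|^2\le\delta'+\frac{\|DV\|^2}{2\alpha}+\frac{8+\|DV\|^2}k .$$

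By Lemma 3.3, $\alpha\|\widehat u\|\ge c$. It remains to take $\delta'$ small, and then $\alpha_0$ and $k_0$ large. ∎
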